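# The Sharp Sample Complexity of Maximum Likelihood for Relational Learning with One Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an absolute constant, how large a single Markov network must be for maximum likelihood estimation (MLE) to recover $r$ parameters within error $\varepsilon$ with probability $1-\delta$. He and Zhang (2014) gave a PAC bound of order $r^2D/(\varepsilon^2\delta)$, where $D$ bounds the number of cliques correlated with a given clique. We prove the bound $\varepsilon^{-2}[r\log\min\{D/\delta,\,r/\varepsilon^2\}+\log(1/\delta)]$, which stays finite with no dependence assumption at all. For pairwise networks and $r\ge4$ we prove a lower bound for MLE that matches it in all parameters, including the feature size and the curvature. We assume curvature on an $\varepsilon$-ball, and show that the earlier theorem, which assumes it at one point, is false as stated. As a consequence, the worst-case error of MLE in fixed dimension $r=4$ has exact order $\sqrt{\log n/n}$, even for binary labels and bounded interactions.

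## 1 Introduction

Statistical relational learning often has to work from one large network, such as a social or citation graph. Relational Markov networks (Taskar et al., 2002) and Markov logic networks (Richardson and Domingos, 2006) make this possible by tying parameters across cliques. The $n$ cliques then act as a sample, but a dependent one.

Xiang and Neville (2011) studied this problem asymptotically under weak dependence. He and Zhang (2014, Theorem 4.1) stated the first PAC bound. Suppose that features are bounded by $\phi_{\max}$, the curvature is at least $C_{\min}$, degrees are at most $d$, cliques have $m$ nodes, and features are uncorrelated beyond distance $\lambda^*$. Their sufficient condition is

$$n>\frac{4r^2\phi_{\max}^2}{\varepsilon^2\delta C_{\min}^2}\left[\frac32\Big(\frac1m+1\Big)\binom d{m-1}d^{\lambda^*}+1\right].\tag{1}$$

They regarded the factors $d^{\lambda^*}$ and $1/\delta$ as the intrinsic price of dependent data.

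Later finite-sample results for MLE on one network control dependence in stronger ways. Stewart (2024) treats networks made of independent blocks. The error bound of Stewart and Schweinberger (2020) is proportional to the norm of a coupling matrix. Results that tolerate strong dependence mostly concern pseudolikelihood in Ising and Potts models (Chatterjee, 2007; Mukherjee et al., 2026). In particular, Dagan et al. (2021) estimate an Ising interaction matrix in an $r$-dimensional space with squared Frobenius error $O(r\log n+\log(1/\delta))$, with a constant exponential in the interaction strength. Comets (1992) proved that MLE on lattices is consistent regardless of phase transitions, but that result is asymptotic. To our knowledge, the sample complexity of MLE on a general network has remained undetermined.

In this paper, we show that it has order

$$\frac{r\log K+\log(1/\delta)}{C_{\min}\varepsilon^2},\qquad K=\frac{\phi_{\max}^2}{C_{\min}}\min\left\{\frac D\delta,\ \frac r{C_{\min}\varepsilon^2}\right\},\qquad D=\frac2m\binom d{m-1}d^{\lambda^*}.\tag{2}$$

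The right side of (1) is at least $4r^2K/(C_{\min}\varepsilon^2)$, so the improvement is exponential in $\lambda^*$ and in $\log(1/\delta)$. The upper bound (Theorem 4.1) allows arbitrary label spaces, arbitrary interaction strengths and $\lambda^*=\infty$. The lower bound (Theorem 4.2) shows that every term is needed, including the product $r\log(1/\delta)$ that (2) contains for moderate $\delta$. One hypothesis differs from that of He and Zhang: we require curvature near the true parameter and not only at it. Proposition 4.1 shows that without such a change, no bound in terms of these parameters can hold.

## 2 Problem Formulation

### 2.1 Basic Setup

Let $G=(V,E)$ be a finite graph and $C_G$ a set of $n$ cliques with $m$ nodes each. We condition on the attributes $x$ and write $\phi_c=\phi(x_c,y_c)\in\mathbb R^r$. Attributes may identify a clique, so every family of functions $(\phi_c)$ arises from one template. The labels have density

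$$p_\theta(y\mid x)\propto\exp\langle\theta,S\rangle,\qquad S=\sum_{c\in C_G}\phi_c,$$

with respect to a product probability measure, which is uniform in our examples. We observe one labeling drawn from $p_{\theta^*}$. Probabilities and moments without a subscript refer to $\theta^*$, and $\|\cdot\|$ is the Euclidean norm. The log-likelihood ratio of $\theta^*+u$ to $\theta^*$ is

$$L(u)=\langle u,S-\mathbb ES\rangle-\Lambda(u),\qquad \Lambda(u)=\log\mathbb Ee^{\langle u,S-\mathbb ES\rangle}.$$

Thus $\mathbb Ee^{L(u)}=1$ and $\nabla^2\Lambda(u)=\operatorname{Cov}_{\theta^*+u}(S)$.

To *tilt* a bounded random vector $X$ by $u$ is to reweight its law in proportion to $e^{\langle u,X\rangle}$. Write $\mu_X(u)$ for the tilted mean. Then $\nabla\mu_X(u)$ is the tilted covariance, and $\mu_{X+Z}=\mu_X+\mu_Z$ for independent $X,Z$. Define

$$F_\varepsilon(X)=\{X\ne\mu_X(u)\text{ for all }\|u\|\le\varepsilon\}.$$

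The likelihood equation is $S=\mu_S(u)$, and it has at most one solution when $\operatorname{Cov}(S)\succ0$. So $F_\varepsilon=F_\varepsilon(S)$ is the event that the MLE $\hat\theta_n$ does not exist or has error larger than $\varepsilon$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ d,\ r$ | number of cliques, clique size, degree bound, dimension |
| $\phi_{\max},\ \lambda^*,\ C_{\min}$ | feature bound, correlation range, curvature |
| $D,\ K$ | the quantities in (2) |
| $S,\ \mu_S(u)$ | feature sum and its mean under $\theta^*+u$ |
| $F_\varepsilon$ | failure event of MLE |
| $\mathbf e_j$ | $j$-th standard basis vector |

### 2.2 Definitions and Assumptions

**Definition 2.1** (Clique Distance). *$\psi(c,c')$ is the largest graph distance between a node of $c$ and a node of $c'$.*

**Assumption 2.1** (Bounded Features). *$\|\phi_c\|_\infty\le\phi_{\max}$ for all $c$, and all degrees are at most $d$, where $d\ge2$.*

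**Assumption 2.2** (Correlation Range). *For some $\lambda^*\in\{1,2,\dots,\infty\}$, we have $\operatorname{Cov}(\phi_{c,j},\phi_{c',j})=0$ for every coordinate $j$ whenever $\psi(c,c')>\lambda^*$.*

**Assumption 2.3** (Local Curvature). *$\operatorname{Cov}_\theta(S)\succeq nC_{\min}I\succ0$ whenever $\|\theta-\theta^*\|\le\varepsilon$.*

The first two assumptions are those of He and Zhang, with correlations computed at $\theta^*$ as in their proof. We also allow $\lambda^*=\infty$, which makes Assumption 2.2 vacuous and gives $D=\infty$. They impose the third only at $\theta^*$. Control of the Fisher information on a neighborhood is also assumed by Stewart and Schweinberger (2020). Lemma 3.2 below shows that it can be checked by a computation with independent labels.

### 2.3 The Road Map

Under these assumptions the gradient of the log-likelihood may have heavy tails, or may not concentrate at all. For the upper bound we therefore work with likelihood ratios, which have mean one under any dependence. The size of the gradient only sets the mesh of a net, so it enters through a logarithm.

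For the lower bound we construct a three-dimensional distribution that places half of its mass on points which no small tilt can approach in mean. We then realize copies of it as a sum of clique features that are uncorrelated at long range.

## 3 Combinatorial Analysis of Dependent Cliques

We first bound the covariance of $S$ from above and from below. We then give the two constructions used in the lower bounds.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for each $c$ at most $D$ cliques $c'$ satisfy $\psi(c,c')\le\lambda^*$, counting $c$ itself. Consequently $\operatorname{Var}(S_j)\le nD\phi_{\max}^2$ for each $j$.*

**Proof.** Fix $v\in c$. Each such clique lies in the ball of radius $\lambda^*$ about $v$, which has at most $2d^{\lambda^*}$ nodes. A node lies in at most $\binom d{m-1}$ cliques, and each clique is counted $m$ times. Finally, each covariance is at most $\phi_{\max}^2$. □

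The next lemma uses a standard conditioning argument; compare the variance bound of Dagan et al. (2021).

**Lemma 3.2.** *Under Assumption 2.1, with $w=2(d+1)\binom d{m-1}\phi_{\max}\|\theta\|_1$,*

$$\operatorname{Cov}_\theta(S)\succeq\frac{e^{-w}}{d+1}\operatorname{Cov}_0(S).$$

**Proof.** Fix $a\in\mathbb R^r$ and put $h=\langle a,S\rangle$, $h_v=\sum_{c\ni v}\langle a,\phi_c\rangle$ and $\mathcal E_\theta(v)=\mathbb E_\theta\operatorname{Var}_\theta(h\mid y_{-v})$. Given the labels outside an independent set, the labels inside it are independent and $h$ is additive in them. Averaging over the classes of a proper $(d+1)$-coloring gives $\operatorname{Var}_\theta h\ge\frac1{d+1}\sum_v\mathcal E_\theta(v)$.

By the Markov property, $\mathcal E_\theta(v)=\min_g\mathbb E_\theta(h_v-g)^2$, where $g$ ranges over functions of the labels of the neighbors of $v$. At most $(d+1)\binom d{m-1}$ cliques meet the closed neighborhood of $v$, so its labels have joint density at least $e^{-w}$. Hence $\mathcal E_\theta(v)\ge e^{-w}\mathcal E_0(v)$. The Efron–Stein inequality $\sum_v\mathcal E_0(v)\ge\operatorname{Var}_0h$ finishes the proof. □

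For an integer $N\ge2$, let $\iota$ be uniform on $\{1,\dots,N\}$ and let $s\sim\mathrm{Bin}(2,1/2)$ be independent of it. Define

$$W=s\,(N^2,\iota N,\iota^2)-\mathbf 1\{s=1\}\,\mathbf e_3\in[0,2N^2]^3.\tag{3}$$

The values of $W$ are the apex of a cone, $N$ points on its rim, and the $N$ midpoints between apex and rim, pushed slightly outward. Put $A_i=\{s=1,\ \iota=i\}$ and

$$f_i(z)=-(i/N)^2z_1+2(i/N)z_2-z_3 .$$

The linear functional $f_i$ has norm at most $\sqrt6$.

**Lemma 3.3.** *We have $f_i(W)=1$ on $A_i$ and $f_i(W)\le0$ elsewhere. When $W$ is tilted by $u$, the event $A_i$ has probability at most $e^{\|u\|}/\sqrt N$.*

**Proof.** The first claim follows from $f_i(W)=\mathbf 1\{s=1\}-s(\iota-i)^2$. The events $\{s=0\}$, $A_i$ and $\{s=2,\iota=i\}$ have probabilities $\frac14$, $\frac1{2N}$ and $\frac1{4N}$. Their tilted probabilities $p_0,p_1,p_2$ therefore satisfy $p_1=2N^{-1/2}e^{-u_3}\sqrt{p_0p_2}$. Now use $2\sqrt{p_0p_2}\le p_0+p_2\le1$. □

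**Theorem 3.1** (Realization on a Tree). *Let $T$ be a tree with $n_0$ edges and put $n=2n_0$. For each edge $c$, let $X_c\in[-1,1]^{r-1}$ be a random vector on a common finite uniform probability space $\Omega$, and let $X=\sum_cX_c$. Let $C\le1/16$ and $0\le\varepsilon'\le1$. Suppose that $\mathbb P[F_\varepsilon(X)]>\delta$ and that $\nabla\mu_X(u)\succ nCI$ for $\|u\|\le\varepsilon'$.*

*Then there is an $r$-parameter network on $T$ together with $n_0$ isolated edges, with finitely many labels, $m=2$ and $\phi_{\max}=1$, such that:*

1. *$\mathbb P[F_\varepsilon]>\delta$;*
2. *$\operatorname{Cov}_\theta(S)\succeq nCI$ for $\|\theta-\theta^*\|\le\varepsilon'$;*
3. *$\operatorname{Cov}(\phi_c,\phi_{c'})=0$ for $c\ne c'$, unless both are edges of $T$ and $\operatorname{Cov}(X_c,X_{c'})\ne0$.*

**Proof.** Take the label set $\Omega\times\{1,\dots,k\}$, of size $q\ge3$, and let $\omega_v$ be the first component of $y_v$. Root $T$. Give the edge $c$ from a parent $v'$ to a child $v$ the feature $(X_c(\omega_v),\mathbf 1\{\omega_v=\omega_{v'}\})$. Give an isolated edge $vv'$ the feature $(0,\mathbf 1\{y_v=y_{v'}\})$. Let $\theta^*=(0,\log(q-1))$.

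The indicators on the isolated edges are independent fair coins. On $T$, the root value of $\omega$ is uniform. Each child copies its parent with probability $\rho=(q-2)/(q-2+|\Omega|)$ and otherwise draws a uniform value. The agreement indicators on $T$ are thus independent. By invariance under permutations of $\Omega$, each $\omega_v$ is independent of them. Moreover, if the child nodes of $c$ and $c'$ are at distance $t$, the first $r-1$ coordinates of their features have cross-covariance $\rho^t\operatorname{Cov}(X_c,X_{c'})$. This proves claim 3.

Let $k\to\infty$. Then $S$ takes values in a fixed finite set, and its law tends to that of $S_\infty=(X,\ n_0+\mathrm{Bin}(n_0,1/2))$, with independent components. Hence $\mu_S$ and $\nabla\mu_S$ converge uniformly on compact sets.

A value of $S_\infty$ for which $F_\varepsilon(X)$ occurs has positive distance from the compact set $\{\mu_{S_\infty}(u):\|u\|\le\varepsilon\}$. This gives claim 1 for large $k$. Under tilts of size at most 1, the binomial component has variance at least $n_0e/(1+e)^2>n/16$. This gives claim 2 for large $k$. □

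## 4 PAC Analysis of MLE

Throughout the proofs we write $C=C_{\min}$.

### 4.1 Deviations of the Likelihood Ratio

Combining exponential moments of likelihood ratios with a covering or a mixture is a classical method; see Golubev and Spokoiny (2009) and Chowdhury et al. (2023). Here we choose each net point to minimize $\Lambda$ in its cell. As a result we need no upper bound on the covariance away from $\theta^*$, where Assumption 2.2 says nothing.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.3, for every $t>0$,*

$$\mathbb P\big[F_\varepsilon,\ \|S-\mathbb ES\|\le nt\big]\le\Big(1+\frac{16t}{C_{\min}\varepsilon}\Big)^r e^{-nC_{\min}\varepsilon^2/4}.$$

**Proof.** Let $u$ maximize $L$ over the closed ball of radius $\varepsilon$. On $F_\varepsilon$ this ball contains no stationary point, so $\|u\|=\varepsilon$ and $\langle\nabla L(u),u\rangle\ge0$. Taylor's formula at $u$ gives

$$0=L(0)\le L(u)-\langle\nabla L(u),u\rangle-nC\varepsilon^2/2.$$

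Hence $L(u)\ge nC\varepsilon^2/2$.

Put $\eta=C\varepsilon^2/(8t)$. Cover the sphere of radius $\varepsilon$ by at most $(1+2\varepsilon/\eta)^r$ closed balls of radius $\eta$. In each ball $B$ fix a minimizer $u_B$ of $\Lambda$. These points are not random. If $u\in B$ and $\|S-\mathbb ES\|\le nt$, then

$$L(u_B)\ge L(u)+\langle u_B-u,\ S-\mathbb ES\rangle\ge nC\varepsilon^2/2-2\eta nt=nC\varepsilon^2/4.$$

Since $\mathbb Ee^{L(u_B)}=1$, each $u_B$ satisfies this with probability at most $e^{-nC\varepsilon^2/4}$. A union bound completes the proof. □

### 4.2 Sample Complexity Bounds

We now state the main result and its converse.

**Theorem 4.1** (MLE Sample Complexity). *Suppose Assumptions 2.1–2.3 hold, possibly with $\lambda^*=\infty$. Let $0<\delta<1$ and define $K$ by (2). If*

$$n\ge\frac4{C_{\min}\varepsilon^2}\left[r\log\big(33\sqrt K\big)+\log\frac2\delta\right],$$

*then with probability at least $1-\delta$ the MLE exists, is unique, and satisfies $\|\hat\theta_n-\theta^*\|\le\varepsilon$.*

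**Proof.** Lemma 3.1 gives $C\le D\phi_{\max}^2$. Between $\theta^*-\varepsilon\mathbf e_1$ and $\theta^*+\varepsilon\mathbf e_1$, the mean of $S_1$ increases by at least $2\varepsilon nC$ and by at most $2n\phi_{\max}$, so $C\varepsilon\le\phi_{\max}$. Hence $K\ge1$ and $n\ge4r/(C\varepsilon^2)$.

If $K=r\phi_{\max}^2/(C\varepsilon)^2$, take $t=2\sqrt r\,\phi_{\max}$. Then $\|S-\mathbb ES\|\le nt$ always, and $t/(C\varepsilon)=2\sqrt K$.

Otherwise $K=D\phi_{\max}^2/(C\delta)$, and we take $t^2=2rD\phi_{\max}^2/(n\delta)$. Lemma 3.1 and Markov's inequality give $\mathbb P[\|S-\mathbb ES\|>nt]\le\delta/2$. The lower bound on $n$ gives $t/(C\varepsilon)\le\sqrt{K/2}$.

In both cases Lemma 4.1 yields $\mathbb P[F_\varepsilon]\le\delta/2+(33\sqrt K)^re^{-nC\varepsilon^2/4}\le\delta$. □

**Theorem 4.2** (Matching Lower Bound). *There is an absolute constant $c_0>0$ with the following property. Let $m=2$, $d\ge3$, $2\le\lambda^*\le\infty$ and $r\ge4$. Let $C_{\min}\le\phi_{\max}^2/16$, $\varepsilon\le1/\phi_{\max}$ and $\delta\le1/9$. Then some network with finitely many labels satisfies Assumptions 2.1–2.3, has*

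$$n\ge c_0\,\frac{r\log K+\log(1/\delta)}{C_{\min}\varepsilon^2}$$

*cliques, and has $\mathbb P[F_\varepsilon]>\delta$.*

In this range $K\ge16$, so the two theorems agree up to an absolute factor.

**Proof.** By rescaling, assume $\phi_{\max}=1$. Put $b=2\sqrt C\le1/2$ and $Q=r/(C\varepsilon^2)\ge64$. If $Z$ is $b$ times a sum of $n'$ independent uniform sign vectors, then $\mu_Z(u)_j=n'b\tanh(bu_j)$. Therefore

$$|\mu_Z(u)_j|\le n'b^2|u_j|\ \text{ for all }u,\qquad\nabla\mu_Z(u)\succ2n'CI\ \text{ for }\|u\|\le1.\tag{4}$$

*Step 1: independent cliques.* Take $n$ isolated edges, labels in $\{\pm1\}^r$ and $\theta^*=0$. Let each feature be $b$ times the label of one endpoint. By (4), the assumptions hold, and $F_\varepsilon$ occurs whenever $\|S\|>nb^2\varepsilon$.

Since $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$, the Paley–Zygmund inequality gives $\mathbb P[\|S\|^2>rnb^2/4]\ge3/16>\delta$. Thus $\mathbb P[F_\varepsilon]>\delta$ for $n=\lfloor Q/16\rfloor$.

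Next let $h=\lfloor1/(16C\varepsilon^2)\rfloor\ge1$ and $j=\lfloor\frac13\log(1/\delta)\rfloor$. By the same inequality and symmetry, a sum of $h$ signs exceeds $\sqrt h/2\ge hb\varepsilon$ with probability at least $3/32$. If $j\ge1$ and $n=hj$, splitting into $j$ batches gives $\mathbb P[S_1>nb^2\varepsilon]\ge(3/32)^j>\delta$.

Together these examples give a lower bound of order $(r+\log(1/\delta))/(C\varepsilon^2)$. It remains to obtain order $Q\log K$ when $K$ exceeds a large absolute constant.

*Step 2: the tree.* Set

$$N=\lfloor K^{1/50}\rfloor,\qquad \bar n=\frac{Q\log N}{4800},\qquad g=\min\big\{(d-1)^{\lfloor\lambda^*/2\rfloor},\lfloor\bar n/2\rfloor\big\},\qquad J=2\Big\lfloor\frac{\bar n}{2g}\Big\rfloor .$$

For large $K$ we have $\bar n\ge Q$, and $n_0=Jg$ lies in $[\bar n/2,\bar n]$. Since $D=d^{\lambda^*+1}$, we have $(d-1)^{\lfloor\lambda^*/2\rfloor}\ge d^{\lambda^*/6}\ge D^{1/9}$. Hence $g\ge\min\{D^{1/9},Q/4\}$. Fix a rational $p\in[8\delta,9\delta]$. For large $K$,

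$$\min\Big\{\frac{n_0}C,\ \frac g{Cp}\Big\}\ge\frac{K^{1/9}}9\ge256N^4\log N.\tag{5}$$

Take $J$ copies of a $g$-edge subtree of the complete $(d-1)$-ary tree of depth $\lfloor\lambda^*/2\rfloor$, and call them *groups*. Join them in a chain by identifying a leaf of each with a leaf of the next, using no leaf twice. The result is a tree with $n_0$ edges and degrees at most $d$. Two edges of one group are at clique distance at most $\lambda^*$.

*Step 3: the features.* Let $\sigma^2=n_0b^2$, $M=\sigma\sqrt{\log N}$ and $k=\lfloor(r-1)/3\rfloor\ge r/6$. Let $U=M(W^{(1)},\dots,W^{(k)})$ consist of independent copies of (3), padded with zeros to dimension $r-1$. Independently of $U$ and of each other, take:

- a copy $U'$ of $U$;
- a Bernoulli($p$) variable $B$;
- a uniform vector $H\in\{\pm1\}^J$ with zero sum;
- uniform sign vectors $\xi_c\in\{\pm1\}^{r-1}$, one for each edge.

All probabilities are rational, so these variables can be defined on a finite uniform space. Put $R=\sqrt p\,[U'-(1-\sqrt{1-p})\,\mathbb EU]$, so that

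$$\mathbb ERR^{\top}=p\operatorname{Cov}(U)+p(1-p)\,\mathbb EU\,\mathbb EU^{\top}=\operatorname{Cov}(BU).$$

For an edge $c$ in group $l$, define

$$X_c=b\,\xi_c+\frac{BU+\sqrt{J-1}\,H_lR}{n_0}.$$

We have $\mathbb EH_l=0$, and $\mathbb EH_lH_{l'}=-1/(J-1)$ for $l\ne l'$. So edges in different groups have zero cross-covariance.

Also $\|U\|_\infty\le2N^2M$ and $\|R\|_\infty\le2\sqrt pN^2M$. By (5),

$$\|X_c\|_\infty\le\frac12+4N^2\sqrt{\frac{C\log N}{n_0}}+4N^2\sqrt{\frac{Cp\log N}g}\le1.$$

The terms involving $H$ cancel in the sum, leaving $X=BU+Z$ with $Z=b\sum_c\xi_c$. By (4), $\nabla\mu_X\succeq\nabla\mu_Z\succ2n_0CI$ on the unit ball.

*Step 4: failure of MLE.* A superscript $(j)$ denotes the $j$-th block of three coordinates. Call block $j$ *bad* if, for some $i$, the event $A_i$ occurs for $W^{(j)}$ and $f_i(Z^{(j)})\ge0$. By the symmetry of $Z$, each block is bad with probability at least $1/4$. Hence at least $k/8$ blocks are bad with probability at least $1/7$. With probability at least $p/7>\delta$, this happens and $B=1$.

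Suppose that on this event $X=\mu_X(u)$. The tilted law of $BU$ is a mixture of a point mass at zero and the tilted law of $U$, whose blocks are independent. For a bad block, Lemma 3.3 and (4) give

$$M\le f_i(X^{(j)})=f_i\big(\mu_X(u)^{(j)}\big)\le\frac{Me^{M\|u^{(j)}\|}}{\sqrt N}+\sqrt6\,\sigma^2\|u^{(j)}\|.$$

If $\|u^{(j)}\|\le\sqrt{\log N}/(5\sigma)$, the right side is at most $M(N^{-3/10}+\sqrt6/5)<M$, a contradiction. Summing over the bad blocks,

$$\|u\|^2>\frac k8\cdot\frac{\log N}{25\sigma^2}\ge\frac{r\log N}{4800\,n_0C}\ge\varepsilon^2.$$

Thus $\mathbb P[F_\varepsilon(X)]>\delta$. Theorem 3.1 with $\varepsilon'=\varepsilon$ now gives a network satisfying all three assumptions. It has $n=2n_0\ge\bar n$ cliques, and $\bar n$ has order $Q\log K$. □

### 4.3 Discussions on Sample Complexity Bounds

For $\phi_{\max}=1$ and $C_{\min}=1/16$, in the range of Theorem 4.2, the sample complexity has order

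$$\frac1{\varepsilon^2}\left[r\min\Big\{\lambda^*\log d+\log\frac1\delta,\ \log\frac r\varepsilon\Big\}+\log\frac1\delta\right].$$

So the cost of dependence grows linearly with the correlation range and then stops growing. The lower bound uses large label sets and a large $\theta^*$, which neither (1) nor Theorem 4.1 restricts. Section 4.4 shows that a logarithm remains for binary labels and fixed $\theta^*$.

The proof of Theorem 4.1 uses Assumption 2.2 only through Lemma 3.1. One may therefore replace $D\phi_{\max}^2$ by $\max_j\operatorname{Var}(S_j)/n$. This gives a PAC bound under summable covariances, the kind of condition used by Xiang and Neville (2011).

We next explain the change in the curvature assumption. Inequality (8) of He and Zhang asserts that a third-order Taylor remainder is nonpositive. That remainder is a multiple of a third central moment and can have either sign. The classical example of pairwise independent parities shows that the gap cannot be closed.

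**Proposition 4.1.** *For every $\varepsilon>0$ and $N=2^k\ge4$, there is a network with $d=m=r=2$, $\phi_{\max}=1$ and $n=2(N-1)$ such that distinct cliques have uncorrelated features, $\operatorname{Cov}_{\theta^*}(S)\succeq\frac n{16}I$, and $\mathbb P[F_\varepsilon]>1-2/N$.*

**Proof.** Let $\Omega=\{0,1\}^k$. Assign the $N-1$ nonconstant $\pm1$-valued parity functions to the edges of a path. They are uncorrelated, and their sum $X$ has variance $N-1=n/2$. It equals $N-1$ at the origin and $-1$ elsewhere. Since $\mu_X(u)>-1$ for every $u$, we have $\mathbb P[F_\varepsilon(X)]\ge1-1/N$. Apply Theorem 3.1 with $\varepsilon'=0$. □

Curvature at $\theta^*$ alone does suffice, for small $\varepsilon$, if distant cliques are independent and not merely uncorrelated. The logarithm then disappears. This follows from a known cumulant bound.

**Proposition 4.2.** *Suppose Assumption 2.1 holds and $\Sigma=\operatorname{Cov}_{\theta^*}(S)\succeq nC_{\min}I$. Suppose that two families of cliques have independent features whenever all distances between the families exceed $\lambda^*$. If $\varepsilon\le C_{\min}/(400D^2r^{3/2}\phi_{\max}^3)$, then $\mathbb P[F_\varepsilon]\le\delta$ provided*

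$$n\ge\frac{192\,(r\log5+\log(1/\delta))}{C_{\min}\varepsilon^2}.$$

**Proof.** Consider a sum of $n$ variables, each bounded in modulus by $b$, that has a dependency graph of degree at most $D-1$. Its $j$-th cumulant is at most $n(2D)^{j-1}j^{j-2}b^j$ in modulus (Féray et al., 2016, Chapter 9). Apply this to $\langle v,S\rangle$ with $\|v\|=1$ and $b=\sqrt r\,\phi_{\max}$, and put $g(t)=\Lambda(tv)$. Since $C\le Db^2$, we have $2eDb\varepsilon\le1/2$. Using $j^{j-2}/(j-2)!\le e^j$, for $|t|\le\varepsilon$,

$$|g''(t)-g''(0)|\le\frac n{2D}\sum_{j\ge3}(2eDb)^j\varepsilon^{j-2}\le8e^3nD^2b^3\varepsilon\le\frac{g''(0)}2.$$

Hence $\frac14u^\top\Sigma u\le\Lambda(u)\le\frac34u^\top\Sigma u$ for $\|u\|\le\varepsilon$.

Let $a=\varepsilon\sqrt{nC}$ and $z=\Sigma^{-1/2}(S-\mathbb ES)$. The ellipsoid $\{u^\top\Sigma u\le a^2\}$ lies in the $\varepsilon$-ball. If $\|z\|<a/4$, then $L<0$ on its boundary, so it contains the maximizer of $L$. Thus $F_\varepsilon$ implies $\langle v,z\rangle\ge a/8$ for some $v$ in a fixed $1/2$-net of the unit sphere of size at most $5^r$. Chernoff's bound with parameter $a/12$ bounds each of these probabilities by $e^{-a^2/192}$. □

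### 4.4 Consistency of MLE

Our bounds give consistency with no dependence assumption, and they identify the worst-case rate.

**Theorem 4.3** (Rate of Consistency).

*(a) Consider a sequence of networks satisfying Assumptions 2.1 and 2.3 with fixed $\phi_{\max}$, $C_{\min}$ and radius, and with $r=o(n/\log n)$. Almost surely, $\|\hat\theta_n-\theta^*\|\le4\sqrt{r\log n/(C_{\min}n)}$ for all large $n$.*

*(b) There is such a sequence, defined for infinitely many $n$, with labels $\pm1$, $m=3$, $r=4$, bounded degrees and fixed $\theta^*$, for which $\mathbb P[F_\varepsilon]\ge1/2-o(1)$ at $\varepsilon=c_1\sqrt{\log n/n}$, where $c_1>0$ is a constant.*

**Proof.** For (a), apply Lemma 4.1 with $t=2\sqrt r\,\phi_{\max}$ and $\varepsilon^2=16r\log n/(Cn)$. For large $n$ this gives $\mathbb P[F_\varepsilon]\le n^{r}n^{-4r}$, and the Borel–Cantelli lemma applies.

For (b), we encode the vector (3) in the phases of low-temperature Ising models. The use of polymers on expanders follows Jenssen et al. (2020).

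*Step 1: concentration within a phase.* For some constants $\Delta,\alpha>0$ there are arbitrarily large graphs $\Gamma$ with an odd number $h$ of nodes and degrees at most $\Delta$, whose edge boundaries satisfy $|\partial U|\ge\alpha|U|$ for $|U|\le h/2$. The Margulis graphs are an example (Hoory et al., 2006).

A *polymer* is a connected set of fewer than $h/2$ nodes. Two polymers are *incompatible* if their union is connected. Let $\nu(U)\propto e^{-2\beta|\partial U|}$ on the sets $U$ all of whose components are polymers. Consider the Ising model on $\Gamma$ at inverse temperature $\beta$. Its majority sign is uniform and independent of its minority set, and the minority set has law $\nu(\,\cdot\mid|U|<h/2)$.

We use the theorem of Kotecký and Preiss (1986). It says that the sum of $\prod_\gamma w(\gamma)$ over pairwise compatible families of polymers is nonzero, for complex weights $w$, provided that

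$$\sum_{\gamma'\text{ incompatible with }\gamma}|w(\gamma')|e^{|\gamma'|}\le|\gamma|\quad\text{for every polymer }\gamma.$$

At most $(e\Delta)^j$ connected sets of size $j$ contain a given node. Fix $\beta$ so that $\sum_{j\ge1}(\Delta e^{3-2\alpha\beta})^j\le1/(4\Delta+4)$.

Let $\Phi(U)$ be real and additive over components, with $|\Phi(\gamma)|\le|\gamma|$. The criterion holds for $w(\gamma)=e^{-2\beta|\partial\gamma|+z\Phi(\gamma)}$ whenever $|z|\le1$. So $\log\mathbb E_\nu e^{z\Phi}$ is analytic on the unit disc, vanishes at zero, and has real part at most $h$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2h$. Summing the series for $|t|\le1/2$, and using $|\Phi|\le h$ otherwise, we obtain

$$\mathbb E_\nu e^{t(\Phi-\mathbb E_\nu\Phi)}\le e^{4ht^2}\qquad(t\in\mathbb R).\tag{6}$$

Deleting a component shows that a given polymer $\gamma$ is a component of $U$ with probability at most $e^{-2\beta|\partial\gamma|}$. Hence $\nu(v\in U)\le1/4$. The spin $\eta_v=1-2\cdot\mathbf 1\{v\in U\}$ thus has $\nu$-mean $\bar\eta_v\ge1/2$, and (6) gives $\nu(|U|\ge h/2)\le e^{-h/256}$.

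*Step 2: the network.* Let $k=\lfloor\frac1{10}\log_2h\rfloor$, $N=2^k$ and $\theta^*=\beta\mathbf e_4$. Take $k+2$ copies of $\Gamma$, with feature $y_vy_{v'}\mathbf e_4$ on each edge $vv'$. For each $j\le4$, add $kh$ isolated nodes with feature $y_v\mathbf e_j$.

Let $\tau_1,\dots,\tau_{k+2}$ be the majority signs of the copies. Read $\iota-1$ in binary from the first $k$ signs, and let $s$ count the positive signs among the last two. Then (3) is a polynomial of degree at most three:

$$W=\sum_{|T|\le3}\widehat W_T\prod_{a\in T}\tau_a,\qquad\|\widehat W_T\|_\infty\le2N^2.$$

For the nonempty sets $T$ in this sum, choose disjoint node sets $V_T$ of $\Gamma$, each of size $\lfloor h/(k+2)^3\rfloor$. Put $\zeta_T=\sum_{v\in V_T}\bar\eta_v^{|T|}\ge|V_T|/8$. For each $v\in V_T$, join its copies $(a,v)$, $a\in T$, into a clique with feature

$$\frac M{\zeta_T}\,(\widehat W_T,0)\prod_{a\in T}y_{a,v},\qquad\text{where } M=\kappa\sqrt{\log N},\quad\kappa=\kappa_0\sqrt n .$$

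The constant $\kappa_0$ is fixed below. Pad every clique to three nodes with new nodes that the features ignore.

Degrees are at most $2\Delta+2$, and $n$ has order $kh$. The last group of features has size $O(MN^2k^3/h)=o(1)$, so we may take $\phi_{\max}=1$. These features have zero weight at $\theta^*$, so the copies of $\Gamma$ are independent Ising models. The isolated nodes give Assumption 2.3 with radius 1 and a constant $C_{\min}$.

*Step 3: the remainder.* Put $\eta_{a,v}=\tau_ay_{a,v}$. Up to a deterministic shift, which does not affect $F_\varepsilon$, we have $S=(MW,0)+Z$. Here $Z$ is the sum of three parts: the centered features of the isolated nodes, the Ising edge sums centered at their $\nu$-means, and

$$\sum_{T\ne\emptyset}\frac M{\zeta_T}(\widehat W_T,0)\Big(\prod_{a\in T}\tau_a\Big)\sum_{v\in V_T}\Big(\prod_{a\in T}\eta_{a,v}-\bar\eta_v^{|T|}\Big).\tag{7}$$

Say that a random vector $Y$ has *scale* $\sigma$ if $\mathbb Ee^{\langle u,Y\rangle}\le e^{\sigma^2\|u\|^2}$ for all $u$. Scales are subadditive by Hölder's inequality, and their squares add under independence.

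Fix $\tau$, and for the moment draw the $\eta_a$ independently from $\nu$. The first two parts of $Z$ have scale $O(\sqrt n)$, by Hoeffding's lemma and by (6) with $\Phi=|\partial U|/\Delta$. The constant does not depend on $\kappa_0$.

Each inner sum in (7) telescopes into at most three terms. Given the other copies, each term is a centered linear function of one $\eta_a$ with coefficients in $[-1,1]$, so it has scale $O(\sqrt h)$ by (6). Thus (7) has scale $O(MN^2k^6/\sqrt h)=o(\kappa)$.

Fix $\kappa_0$ so large that $Z$ has scale $\kappa$ for large $h$. Conditioning every copy on $|U|<h/2$ costs a factor of at most $(1-e^{-h/256})^{-k-2}\le2$. Hence, under the true law, $\Lambda_\tau(u)=\log\mathbb E[e^{\langle u,Z\rangle}\mid\tau]$ satisfies

$$|\Lambda_\tau(u)|\le\log2+\kappa^2\|u\|^2.\tag{8}$$

The lower bound in (8) follows from the upper bound and $\Lambda_\tau(u)+\Lambda_\tau(-u)\ge0$.

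*Step 4: failure of MLE.* Let $\varepsilon=\sqrt{\log N}/(50\kappa)$, which has order $\sqrt{\log n/n}$. For large $h$ we have $\kappa\varepsilon\ge1$. Then (8) bounds $|\Lambda_\tau|$ by $2\kappa^2\varepsilon^2$ on the $\varepsilon$-ball and by $5\kappa^2\varepsilon^2$ on the $2\varepsilon$-ball. By convexity, for $\|u\|\le\varepsilon$,

$$\big\|\mathbb E_{\theta^*+u}[Z\mid\tau]\big\|=\|\nabla\Lambda_\tau(u)\|\le7\kappa^2\varepsilon=7M/50.$$

Under $\theta^*+u$, the law of $\tau$ is proportional to $\exp(\langle u,(MW,0)\rangle+\Lambda_\tau(u))$. It is at most $e^{4\kappa^2\varepsilon^2}=N^{1/625}$ times the law obtained by omitting $\Lambda_\tau$. Apply $f_i$ to the first three coordinates. Lemma 3.3 gives, for large $h$, all $i$ and all $\|u\|\le\varepsilon$,

$$f_i(\mu_S(u))\le MN^{\frac1{625}+\frac1{50}-\frac12}+\frac{7\sqrt6}{50}M<\frac M2 .$$

On $A_i$, however, $f_i(S)=M+f_i(Z)$. By (8) and Chernoff's bound, $\mathbb P[f_i(Z)<-M/2\mid\tau]\le2N^{-1/96}$. The events $A_i$ are disjoint, are determined by $\tau$, and have total probability $1/2$. Hence $\mathbb P[F_\varepsilon]\ge1/2-o(1)$. □

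In this example, the MLE computed from the isolated nodes alone has error $O_P(n^{-1/2})$. Using the whole network therefore makes the rate of MLE worse.

## 5 Concluding Remarks

We have shown that, under local curvature, dependence costs MLE on one network only the factor $\log K$ on the dimension term, and that this cost is attained. The bound needs no mixing condition and no bound on the interaction strength.

The lower bounds concern MLE and are not minimax bounds. Theorem 4.2 is proved for pairwise networks with at least four parameters, and we make no claim of sharpness in smaller dimensions. It would be interesting to know whether its full dependence on $\lambda^*$ and $\delta$ is also attained with binary labels and bounded interactions.
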